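# ELIMINATION OF RANDOMIZATION WITH A FIXED STATE DISTRIBUTION IN CONSTRAINED CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a randomized stationary strategy for a Markov control process is a randomization, with state-independent weights, of deterministic strategies each of which reproduces its whole discounted state distribution and finitely many integrable costs. Suppose that the transition law depends on the state-action pair $(x,a)$ through a variable $y=\tau(x,a)$. The answer is affirmative if, under the occupation measure, $x$ is nonatomic given $y$ and the pair $(x,y)$ is strongly ergodic relative to its common events. Neither condition can be dropped. The underlying static result extends Sudakov's Birkhoff–von Neumann theorem from doubly stochastic densities to strongly ergodic couplings with nonatomic conditional laws, which may be singular. A local form of the two conditions is verified for absolutely continuous measures and real-analytic maps $\tau$ satisfying a rank inequality. In particular, the answer is affirmative for systems $x_{t+1}=G(F(x_t,a_t),\xi_t)$ on connected open state and action sets, if $F$ is real-analytic, $F$ has at most as many components as the state, and the occupation measure has a density.

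**Key words.** randomized strategies, elimination of randomization, doubly stochastic measures, strong ergodicity, constrained Markov control processes

**AMS subject classifications.** 90C40, 46A55, 28A50, 93C55

## 1. Introduction.

A theorem on elimination of randomization replaces a randomized strategy with a deterministic one without changing a given list of quantities. For Markov control processes (MCPs) the list usually consists of finitely many expected costs. In distribution steering or in mean-field models, however, the distribution of the state is itself the quantity of interest, and preserving it imposes infinitely many constraints. This paper gives conditions under which it can be preserved exactly.

**Fixing the state distribution.** Consider an MCP with state space $X$, action space $A$, transition law $Q$, initial distribution $\gamma$, and discount factor $\alpha\in(0,1)$. The discounted state distribution of a randomized stationary strategy $\varphi$ is the unique probability measure (p.m.) $\nu$ such that

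$$\nu(\cdot)=(1-\alpha)\gamma(\cdot)+\alpha\int_X\int_A Q(\cdot|x,a)\,\varphi(da|x)\,\nu(dx). \tag{1.1}$$

González-Hernández and Hernández-Lerma [8] study strategies $\sum_j\alpha_j\delta_{f_j(x)}$ in which the $f_j$ are deterministic and the weights $\alpha_j$ do not depend on the state. To obtain such strategies for MCPs, they hold $\nu$ fixed and pass to the convex set $\Delta_0$ of strategies that satisfy (1.1) with this $\nu$, together with the cost constraints. In [8] the set $\Delta_0$ is only a device in a proof. Putting their two objects together leads to the following question.

*When can one write*

$$\varphi(\cdot|x)=\int_0^1\delta_{f_\omega(x)}(\cdot)\,d\omega \tag{1.2}$$

*so that every $f_\omega$ has the same discounted state distribution and the same costs as $\varphi$?*

A representation (1.2) without the last requirement always exists. With it, each $f_\omega$ is an exact deterministic substitute for $\varphi$. Moreover, it then makes no difference to the occupation measure whether $\omega$ is drawn in every period or only once.

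**Contributions of this paper.** The first part, sections 2 and 3, treats a static problem: to preserve the law of a variable $y=\tau(x,a)$ and finitely many integrable costs. Theorem 2.4 gives (1.2) under two conditions, or a local version of them:

- the conditional law of $x$ given $y$ is nonatomic;
- an event that is nearly determined by $x$ and nearly determined by $y$ is close to an event determined by each of them.

The second condition holds, for instance, if the maximal correlation of $x$ and $y$ is less than 1. If in addition $y$ is nonatomic given $x$, the joint law of $x$ and $y$ is a mixture of measure-preserving bijections (Corollary 2.5).

The second part contains the applications. In section 4 we verify the local conditions when $(x,a)$ has a density, $x\in\mathbb R^d$, and $\tau$ is a real-analytic map $F$ with

$$\operatorname{rank}DF<d+\operatorname{rank}D_aF \tag{1.3}$$

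almost surely. No controllability is assumed, and the density and the costs need only be measurable. In section 5 we answer the question above for the corresponding MCPs. Two examples show that neither condition can be dropped and that "analytic" cannot be replaced with "$C^\infty$."

**Related literature.** Elimination of randomization for finitely many criteria goes back to Dvoretzky, Wald, and Wolfowitz [4]. For discounted MCPs with nonatomic $\gamma$ and $Q$ and bounded costs it is due to Feinberg and Piunovskiy [6]; see Dufour and Prieto-Rumeau [3] for recent extensions. These results need no structure beyond nonatomicity, but they do not preserve the state distribution. Neither do the individual components in the splitting of occupation measures by Feinberg and Rothblum [7]. Conditional forms of Lyapunov's theorem [5, 10] apply when the state enters the transition law only through a fixed coarser $\sigma$-algebra. This excludes models in which $F(\cdot,a)$ is invertible, which are allowed here.

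The proof of [8, Theorem 6.2] asserts that $\Delta_0$ contains a finite randomization whenever $\gamma$ and $Q$ are nonatomic. Example 5.3 shows that this intermediate assertion is false, so some structure is needed. The example does not contradict the statement of that theorem.

The closest earlier result is Sudakov's theorem [16] that an absolutely continuous doubly stochastic measure is a mixture of measure-preserving bijections. Gutmann, Kemperman, Reeds, and Shepp [9] obtained a related purification of densities under finitely many linear projections. Such results fail for general singular measures, since an extreme doubly stochastic measure need not be carried by countably many graphs [13] and can have nonatomic conditional laws [17]. Corollary 2.5 contains Sudakov's theorem and also covers singular couplings. We know of no earlier result of this kind under strong ergodicity.

Several ideas in the proofs are borrowed. The duality with sums $u(x)-v(y)$ is that of Lindenstrauss [12]. Strong ergodicity comes from ergodic theory [2, 15]. The use of expansion to pass from approximate to exact matchings is in the spirit of Lyons and Nazarov [14], and our level-set estimate is of the type used by Cheeger [1]. The rank argument in section 4 is Krener's [11].

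Section 6 lists some open problems.

## 2. Randomized strategies with two given marginals.

Let $X$, $A$, and $Y$ be Borel spaces, and let $\mathbb K\subset X\times A$ be a Borel set containing the graph of a measurable map from $X$ to $A$. We write $\mathbb F$ for the set of measurable maps with graph in $\mathbb K$, and $\Phi$ for the set of stochastic kernels $\varphi(da|x)$ concentrated on the sections of $\mathbb K$. A map $f\in\mathbb F$ is identified with the kernel $\delta_{f(x)}$. Every p.m. $\mu$ on $\mathbb K$ has the form $\mu=\nu\cdot\varphi$, that is, $\mu(dx,da)=\nu(dx)\varphi(da|x)$ with $\varphi\in\Phi$.

Fix a measurable map $\tau:\mathbb K\to Y$. We regard $x$, $a$, and $y:=\tau(x,a)$ as random variables on $(\mathbb K,\mu)$. Let $\mathcal X$ and $\mathcal Y$ be the $\sigma$-algebras generated by $x$ and by $y$, each augmented by the $\mu$-null sets. The members of $\mathcal I:=\mathcal X\cap\mathcal Y$ are called *common events*.

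**Definition 2.1.** The pair $(\mu,\tau)$ satisfies

**(N)** if the conditional law of $x$ given $y$ is almost surely nonatomic;

**(SE)** if for every $\eta>0$ there is $\delta>0$ with the following property: whenever $B\in\mathcal X$, $C\in\mathcal Y$, and $\mu(B\triangle C)<\delta$, there is $I\in\mathcal I$ with $\mu(B\triangle I)<\eta$.

We call (SE) *strong ergodicity* relative to the common events. Equivalently, $\mu(B_m\triangle C_m)\to0$ implies $\mu(B_m\triangle I_m)\to0$ for some $I_m\in\mathcal I$. In section 4 we shall need to discard a small set and to refine $\tau$, which motivates the next definition.

**Definition 2.2.** The p.m. $\mu$ is *$\tau$-admissible* if for every $\varepsilon\in(0,1)$ there are a Borel set $L\subset\mathbb K$ with $\mu(L)>1-\varepsilon$ and a measurable map $\tau'$ from $L$ to a Borel space such that

(a) on $L$, $\tau$ is a measurable function of $\tau'$;

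(b) $(\mu(\cdot|L),\tau')$ satisfies (N) and (SE).

In particular, $\mu$ is $\tau$-admissible if $(\mu,\tau)$ itself satisfies (N) and (SE).

**Remark 2.3.** (a) Conditions (N) and (SE), and hence admissibility, are unchanged if $\mu$ is replaced with an equivalent p.m. For (N), the new conditional laws are absolutely continuous with respect to the old ones. For (SE), the three $\sigma$-algebras and convergence in measure depend only on the null sets.

(b) If $x$ and $y$ have maximal correlation $\rho<1$, then
$$\mu(B\triangle C)\ge\operatorname{Var}(1_B-1_C)\ge(1-\rho^2)\,\mu(B)(1-\mu(B)).$$
Hence (SE) holds, with $I=\emptyset$ or $I=\mathbb K$.

(c) Condition (SE) also holds if the law of $(x,y)$ is absolutely continuous with respect to the product of its marginals. This is Lemma 4.3 below with $J=r=1$ and $z$ constant.

(d) If $\mathbb K$ is partitioned into countably many common events and (SE) holds conditionally on each one of positive measure, then (SE) holds. To see this, apply the sequential form on each piece and use dominated convergence.

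The following is our first main result. It is proved in section 3.

**Theorem 2.4.** *Let $\mu=\nu\cdot\varphi$ be $\tau$-admissible, and let $c_0,\dots,c_n\in L^1(\mu)$. Then there is a measurable map $(\omega,x)\mapsto f_\omega(x)$ from $[0,1]\times X$ to $A$ such that (1.2) holds for $\nu$-almost every $x$ and, for every $\omega$,*

(a) *$f_\omega\in\mathbb F$, and $\tau$ has the same law under $\nu\cdot f_\omega$ as under $\mu$;*

(b) *each $c_i$ is $\nu\cdot f_\omega$-integrable, and $\int_X c_i(x,f_\omega(x))\,\nu(dx)=\int c_i\,d\mu$.*

**Corollary 2.5.** *Let $\mu$ be a p.m. on $X\times Y$ with marginals $\nu$ and $\nu'$. Suppose that (SE) holds for the two coordinates and that each coordinate is almost surely nonatomic given the other. Then $\mu=\int_0^1\nu\cdot f_\omega\,d\omega$, where each $f_\omega$ is an isomorphism mod 0 from $(X,\nu)$ to $(Y,\nu')$. The $f_\omega$ can be chosen to preserve the integrals of finitely many given functions in $L^1(\mu)$.*

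**Remark 2.6.** By Remark 2.3(c), Corollary 2.5 includes Sudakov's theorem. For a singular example, let $x$ be uniform on the circle and $y=x+\xi \pmod 1$, where $\xi$ is independent of $x$ and has the Cantor distribution. The maximal correlation is
$$\sup_{m\neq0}\prod_{k\ge1}|\cos(2\pi m3^{-k})|\le\tfrac12 .$$
Thus the corollary applies to every p.m. equivalent to the law of $(x,y)$.

## 3. Proof of Theorem 2.4.

We shall split $\mu$ repeatedly into two equivalent p.m.'s with the same marginals and costs, reducing the randomness of $a$ given $x$ by a definite amount each time. Write $c:=(c_0,\dots,c_n)$, let $E$ denote expectation under $\mu$, and put

$$V_0:=\{u-v\mid u\in L^\infty(\mathcal X),\ v\in L^\infty(\mathcal Y)\},\qquad V:=V_0+\operatorname{span}\{c_0,\dots,c_n\}.$$

The annihilator of $V$ in $L^\infty(\mu)$ is

$$N:=\{h\mid E[h|x]=0,\ E[h|y]=0,\ E[hc]=0\}.$$

With distances taken in $L^1(\mu)$, the Hahn–Banach theorem gives

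$$\operatorname{dist}(g,V)=\max\{E[hg]\mid h\in N,\ |h|\le1\}. \tag{3.1}$$

Deleting a cost that lies in the closed span of $V_0$ and the other costs changes neither $N$ nor (3.1). We may therefore assume in the next two proofs that the costs are linearly independent modulo the closure of $V_0$.

Strong ergodicity is used only in the following lemma.

**Lemma 3.1.** *Suppose that (SE) holds. For every $\varepsilon\in(0,1)$ there is $M<\infty$ with the following property. For every measurable $g$ with $|g|\le1$ there are $u\in L^\infty(\mathcal X)$, $v\in L^\infty(\mathcal Y)$, and a vector $\lambda$, with $|u|,|v|,|\lambda|\le M$, such that*

$$\|g-\lambda\cdot c-(u-v)\|_1\le\operatorname{dist}(g,V)+\varepsilon. \tag{3.2}$$

*Proof.* First choose $u,v,\lambda$, without bounds, that satisfy (3.2) with $\varepsilon/2$ in place of $\varepsilon$. The left-hand side is then at most 2, so $\operatorname{dist}(\lambda\cdot c,V_0)\le3$. By linear independence, $|\lambda|\le M_0$ for a constant $M_0$ that does not depend on $g$. Put
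$$g':=g-\lambda\cdot c,\qquad H:=1+M_0|c|,\qquad M_1:=2+E[H].$$
Then $|g'|\le H$ and $\|u-v\|_1\le M_1$.

Subtract from both $u$ and $v$ a conditional median of $u$ given $\mathcal I$. This leaves $u-v$ unchanged, and now $\mu(u>0|\mathcal I)\le1/2$ and $\mu(u<0|\mathcal I)\le1/2$.

Choose $\eta>0$ so that $E[H1_S]<\varepsilon/2$ whenever $\mu(S)\le6\eta$. Let $\delta\le\eta$ be given by (SE), and take $M>\max\{M_0,M_1/\delta\}$. Since

$$\int_0^M\mu(\{u>t\}\triangle\{v>t\})\,dt\le\|u-v\|_1\le M_1,$$

there is $t\in(0,M)$ for which the integrand is less than $\delta$. Hence $\mu(\{u>t\}\triangle I)<\eta$ for some $I\in\mathcal I$. The function $\kappa:=\mu(u>t|\mathcal I)$ is at most $1/2$, and so

$$\mu(u>t)=E[\kappa]\le E[(1-\kappa)1_I+\kappa1_{I^c}]=\mu(\{u>t\}\triangle I)<\eta.$$

Thus $\mu(u>M)<\eta$ and $\mu(v>M)<2\eta$. The same argument applies to $-u$ and $-v$. Therefore $S:=\{|u|>M\}\cup\{|v|>M\}$ has measure at most $6\eta$.

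Let $u^M$ and $v^M$ be the truncations of $u$ and $v$ to $[-M,M]$. Then $u^M-v^M=\theta(u-v)$, where $0\le\theta\le1$ and $\theta=1$ outside $S$. Consequently

$$|g'-(u^M-v^M)|\le\theta|g'-(u-v)|+(1-\theta)|g'|\le|g'-(u-v)|+H1_S.$$

Integration gives (3.2) for $u^M,v^M,\lambda$. $\square$

For a Borel set $D\subset A$ define

$$\beta(\mu,D):=\int_X\min\{\varphi(D|x),\varphi(D^c|x)\}\,\nu(dx).$$

**Lemma 3.2** (splitting). *If $\mu$ is $\tau$-admissible, then for every Borel set $D\subset A$ there is $h\in N$ with $|h|\le1$ such that*

$$E\big|E[h1_D(a)|x]\big|\ge\tfrac12\beta(\mu,D). \tag{3.3}$$

*Proof.* It suffices to show that the supremum of the left-hand side, over $h\in N$ with $|h|\le1$, is at least $\beta(\mu,D)$.

Suppose first that $(\mu,\tau)$ satisfies (N) and (SE). Let $p:=\varphi(D|x)$ and

$$k:=\min\{p,1-p\}\left(\frac{1_D(a)}{p}-\frac{1_{D^c}(a)}{1-p}\right),$$

with $k:=0$ where $p\in\{0,1\}$. Then $|k|\le1$, $E[k|x]=0$, and $E[k1_D(a)]=\beta(\mu,D)$.

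Fix $\varepsilon\in(0,1)$ and the number $M$ of Lemma 3.1. We claim that there is a measurable function $s=s(x)$ with values $\pm1$ such that

$$\|E[sk|y]\|_1+|E[skc]|<\varepsilon/M. \tag{3.4}$$

To find it, assign independent fair signs to the cells $B$ of a finite Borel partition of $X$. The mean over these signs of $\|E[sk|y]\|_2^2+|E[skc]|^2$ is at most

$$E\Big[\sum_B\mu(x\in B|y)^2\Big]+\sum_B\big(E[|c|1_B(x)]\big)^2.$$

Take successively finer partitions that together separate the points of $X$. For a finite measure $m$ on $X$, the sum $\sum_Bm(B)^2$ then decreases to the $m\otimes m$-measure of the diagonal. By (N), the conditional laws of $x$ are nonatomic, and hence so is $\nu$. Both terms therefore tend to zero, and (3.4) follows.

Apply Lemma 3.1 to $g:=s1_D(a)$. Since $|sk|\le1$ and $E[sku]=0$,

$$\operatorname{dist}(g,V)+\varepsilon\ge E\big[sk\,(g-\lambda\cdot c-u+v)\big]\ge\beta(\mu,D)-\varepsilon.$$

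By (3.1) there is $h\in N$ with $|h|\le1$ and

$$E\big|E[h1_D(a)|x]\big|\ge E[hs1_D(a)]\ge\beta(\mu,D)-2\varepsilon.$$

This proves the assertion under (N) and (SE).

In general, take $L$ and $\tau'$ as in Definition 2.2. Apply the case just proved to $(\mu(\cdot|L),\tau')$, and extend the resulting functions $h$ by zero outside $L$. The extensions belong to $N$, because $\tau$ is a function of $\tau'$ on $L$. The supremum for $\mu$ is thus at least

$$\mu(L)\,\beta(\mu(\cdot|L),D)\ge\beta(\mu,D)-\mu(L^c).$$

Finally, let $\mu(L)\to1$. $\square$

**Completion of the proof.** Let $D_1,D_2,\dots$ be a sequence in which each member of a countable algebra generating $\mathcal B(A)$ occurs infinitely often. We define p.m.'s $\mu_w=\nu\cdot\varphi_w$, indexed by finite words $w$ in the signs $\pm$, starting from $\mu_\emptyset:=\mu$. If $w$ has length $m$, let $h_w$ be a Borel function given by Lemma 3.2 for $\mu_w$ and $D_{m+1}$, and put

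$$\mu_{w\pm}:=(1\pm h_w/2)\,\mu_w.$$

These measures are equivalent to $\mu$ and have bounded densities with respect to it. By Remark 2.3(a) they are admissible, so the construction continues. Under every $\mu_w$, the law of $x$, the law of $y$, and the integral of $c$ are the same as under $\mu$.

Define a p.m. $\mathbb P$ on $\{\pm\}^{\mathbb N}\times\mathbb K$ as follows. Draw $(x,a)$ from $\mu$. Given $(x,a)$ and $(\omega_1,\dots,\omega_m)=w$, let $\omega_{m+1}=\pm$ with probability $\frac12(1\pm h_w(x,a)/2)$. Then

$$\mathbb P\big((\omega_1,\dots,\omega_m)=w,\ (x,a)\in\cdot\,\big)=2^{-m}\mu_w(\cdot).$$

It follows that $\omega$ is a sequence of fair signs, that $\omega$ is independent of $x$, that $\omega$ is independent of $y$, and that $\mathbb E[c|\omega]=\int c\,d\mu$.

Fix $D$ in the algebra and consider the bounded martingale

$$p_m:=\mathbb P(a\in D|x,\omega_1,\dots,\omega_m)=\varphi_{\omega_1\cdots\omega_m}(D|x).$$

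Whenever $D_{m+1}=D$, inequality (3.3) gives

$$\mathbb E|p_{m+1}-p_m|\ge\tfrac14\,\mathbb E\min\{p_m,1-p_m\}.$$

The martingale converges in $L^1$, so its limit $\mathbb P(a\in D|x,\omega)$ takes only the values 0 and 1. As this holds for every $D$ in the algebra, there is a measurable map $f$ with $a=f_\omega(x)$ almost surely. After a change on a null set, using a fixed member of $\mathbb F$, we have $f_\omega\in\mathbb F$ for all $\omega$.

Since $x$ and $\omega$ are independent, the conditional law of $a$ given $x$ is $\int\delta_{f_\omega(x)}\,d\omega$, which is (1.2). For the same reason, the conditional law of $(x,a)$ given $\omega$ is $\nu\cdot f_\omega$. Hence (a) and (b) hold for almost every $\omega$. On the exceptional null set, replace $f_\omega$ with one fixed nonexceptional member of the family. Finally, identify the fair-sign space with $[0,1]$. $\square$

*Proof of Corollary 2.5.* Take $A=Y$, $\mathbb K=X\times Y$, and $\tau(x,a)=a$. Condition (SE) is symmetric in $x$ and $y$, so Lemma 3.2 also holds with the coordinates interchanged. Use the two versions alternately in the construction above. The martingale argument then gives both $y=f_\omega(x)$ and $x=g_\omega(y)$ almost surely. For almost every $\omega$, the map $f_\omega$ carries $\nu$ to $\nu'$ and $g_\omega\circ f_\omega$ is the identity $\nu$-almost everywhere. The exceptional values of $\omega$ are treated as before. $\square$

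## 4. Absolutely continuous strategies and analytic maps.

If there are fewer controls than state variables, the law of $(x,y)$ is typically singular with respect to the product of its marginals, even when $(x,a)$ has a density. We show that Theorem 2.4 nevertheless applies.

**Assumption 4.1.** (a) $X\subset\mathbb R^d$ and $A\subset\mathbb R^q$ are Borel sets, and $\mu$ is absolutely continuous with respect to Lebesgue measure on $\mathbb R^{d+q}$.

(b) There are an open set $\Omega\subset\mathbb R^{d+q}$ with $\mu(\Omega)=1$ and a real-analytic map $F:\Omega\to\mathbb R^\ell$ such that $\tau=F$ on $\mathbb K\cap\Omega$.

(c) Inequality (1.3) holds $\mu$-almost everywhere.

**Theorem 4.2.** *Under Assumption 4.1, $\mu$ is $\tau$-admissible. Hence the conclusion of Theorem 2.4 holds for any finite family of $\mu$-integrable costs.*

We begin with a criterion for (SE), stated in the general setting of section 2. Let $L_1,\dots,L_J\in\mathcal Y$ be a partition of $\mathbb K$ with $\mu(L_j|x)>0$ almost surely. Let $\mu_j$ be the p.m. with density $1_{L_j}/\mu(L_j|x)$ with respect to $\mu$. Its marginal on $X$ is $\nu$. Define a Markov kernel $P_j$ on $X$ by drawing $y$ given $x$, and then a new state given $y$, both according to $\mu_j$. This kernel preserves $\nu$.

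For a measurable function $z$ of $x$ with values in a Borel space, let $\nu\otimes_z\nu$ denote the joint law of two copies of $x$ that share the value of $z$ and are conditionally independent given it.

**Lemma 4.3.** *Suppose that $z$ is $\mathcal I$-measurable. Let $x^{(0)},\dots,x^{(r)}$ be the chain with initial law $\nu$ and successive kernels $P_{j_1},\dots,P_{j_r}$. If the law of $(x^{(0)},x^{(r)})$ is absolutely continuous with respect to $\nu\otimes_z\nu$, then (SE) holds.*

*Proof.* Write $E_j$ for expectation under $\mu_j$. On $L^2(\nu)$ we have $P_ju=E_j[E_j[u|y]|x]$. Thus $P_j$ is a self-adjoint nonnegative contraction, it commutes with multiplication by bounded $\mathcal I$-measurable functions, and

$$\langle u-P_ju,u\rangle=E_j\big[(u-E_j[u|y])^2\big].$$

Since $L_j\in\mathcal Y$, the fixed points of $P:=J^{-1}\sum_jP_j$ are exactly the $\mathcal I$-measurable functions. By the spectral theorem, $P^kg\to E[g|\mathcal I]$ in $L^2(\nu)$ for every $g$.

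Suppose that $B_m\in\mathcal X$, $C_m\in\mathcal Y$, and $\mu(B_m\triangle C_m)\to0$. Put $u_m:=1_{B_m}-\mu(B_m|\mathcal I)$. For each $j$,

$$\|P_ju_m-u_m\|_2\le\mu_j(B_m\triangle C_m)^{1/2}\to0.$$

Hence $P^ku_m-u_m\to0$ for fixed $k$, and $Tu_m-u_m\to0$ for $T:=P_{j_1}\cdots P_{j_r}$.

Let $g$ be a bounded function of $x$. We have $E[g\,P^ku_m|z]=E[(P^kg)\,u_m|z]$ and $E[E[g|\mathcal I]\,u_m|z]=0$. Therefore

$$\limsup_{m\to\infty}\big\|E[gu_m|z]\big\|_1\le\big\|P^kg-E[g|\mathcal I]\big\|_1 .$$

Letting $k\to\infty$ shows that $E[gu_m|z]\to0$ in $L^1$.

By hypothesis, $Tu(x)=\int t(x,x')u(x')\,\nu(dx'|z(x))$ for some $t\in L^1(\nu\otimes_z\nu)$. Approximate $t$ in this space by finite sums $\sum_i g_i'(x)g_i(x')$ with bounded factors. Then $\sum_ig_i'E[g_iu|z]$ approximates $Tu$ in $L^1(\nu)$, uniformly over $|u|\le1$. It follows that $Tu_m\to0$ in $L^1$, and so $u_m\to0$ in $L^1$. The common events $I_m:=\{\mu(B_m|\mathcal I)>1/2\}$ satisfy $\mu(B_m\triangle I_m)\le\|u_m\|_1\to0$. $\square$

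*Proof of Theorem 4.2.* We use repeatedly that a nonzero analytic function on a connected open set vanishes only on a Lebesgue null set.

*Step 1: vector fields along which $F$ is constant.* Let $\Omega'\subset\Omega$ be the open set on which the ranks of $DF$ and $D_aF$ are locally constant and (1.3) holds. Then $\mu(\Omega')=1$. On $\Omega'$,
$$\dim\ker DF>\dim\ker D_aF,$$
so $\ker DF$ contains a vector with nonzero $x$-component. Moreover, $\ker DF$ is locally an analytic vector bundle.

We can therefore cover $\Omega'$ with countably many products $U_j\times A_j$ of open cubes having the following property. There are an open cube $A_j^+\supset\overline{A_j}$ with $U_j\times A_j^+\subset\Omega$, and an analytic vector field $W_j=(w_j,w_j')$ on $U_j\times A_j^+$, such that $DF\,W_j=0$ and some coordinate of $w_j$, say number $i_j$, is identically 1.

Let $\psi_j(x,a,t)$ be the $x$-component of the flow $e^{tW_j}(x,a)$. Then

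$$\psi_j(x,a,0)=x,\qquad\partial_t\psi_j(x,a,0)=w_j(x,a). \tag{4.1}$$

*Step 2: reduction to finitely many cubes.* Fix $\varepsilon\in(0,1)$. For $\nu$-almost every $x$ there is a finite index set $\mathcal J$ such that

$$x\in U_{\mathcal J}:=\bigcap_{j\in\mathcal J}U_j,\qquad\varphi\Big(\bigcup_{j\in\mathcal J}A_j\,\Big|\,x\Big)>1-\varepsilon.$$

Take $\mathcal J$ minimal under inclusion. The disjoint sets $D_j:=A_j\setminus\bigcup_{k\in\mathcal J,\,k<j}A_k$, $j\in\mathcal J$, then satisfy $\varphi(D_j|x)>0$. Choosing the first minimal $\mathcal J$ in a fixed enumeration gives a countable Borel partition of $X$, up to a null set.

*Step 3: a composition of full rank.* Fix $\mathcal J$. Let $\mathfrak g$ be the Lie algebra of analytic vector fields on the connected set $U_{\mathcal J}$ generated by the fields $w_j(\cdot,a)$ with $j\in\mathcal J$ and $a\in A_j$. The dimension of $\mathfrak g(x)$ attains its maximum $r\ge1$ on an open subset of full Lebesgue measure. Let $\bar x$ be a point of this subset.

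By the Frobenius theorem, there are analytic coordinates $(z,s)\in\mathbb R^{d-r}\times\mathbb R^r$ on a neighborhood $U^+$ of $\bar x$ in which $\mathfrak g(x)=\ker dz(x)$. By analyticity in $a$, we have $dz(w_j(x,a))=0$ for all $a\in A_j^+$. Thus $z$ is constant along the trajectories of $W_j$ in $U^+\times A_j^+$.

Choose an open ball $U'$ about $\bar x$ and $\delta>0$ so small that all the compositions

$$\Psi(x,\mathbf a,\mathbf t):=\psi_{j_m}(\cdot,a_m,t_m)\circ\cdots\circ\psi_{j_1}(\cdot,a_1,t_1)(x),\qquad m\le r,$$

are defined for $x\in U'$, $j_k\in\mathcal J$, $a_k\in A_{j_k}$, and $|t_k|<\delta$, with the $k$th trajectory staying in $U^+\times A_{j_k}^+$.

We claim that, for each $m\le r$, some map $\mathbf t\mapsto\Psi(\bar x,\mathbf a,\mathbf t)$ with $m$ factors has rank $m$ at some point. This is trivial for $m=0$. Suppose that it holds for some $m<r$. The image of a small neighborhood of that point is an $m$-dimensional submanifold $S$ of $U^+$. If all the generators of $\mathfrak g$ were tangent to $S$, so would be all of $\mathfrak g$, which is impossible because $m<r$. Hence some $w_j(\cdot,a)$ fails to be tangent to $S$ at some point. By (4.1), appending $\psi_j(\cdot,a,t_{m+1})$ gives rank $m+1$ at $t_{m+1}=0$. The claim follows.

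Fix indices $j_1,\dots,j_r$ that give rank $r$. Since $\Psi$ preserves $z$, the determinant of $\partial(s\circ\Psi)/\partial\mathbf t$ is a nonzero analytic function on the connected set

$$\Theta:=U'\times A_{j_1}\times\cdots\times A_{j_r}\times(-\delta,\delta)^r.$$

It is therefore nonzero almost everywhere. By the inverse function theorem,

$$(x,\mathbf a,\mathbf t)\mapsto\big(x,s(\Psi(x,\mathbf a,\mathbf t))\big)\ \text{ preserves absolute continuity of measures on }\Theta. \tag{4.2}$$

*Step 4: definition of $L$ and $\tau'$.* Let $U\subset U'$ be an open ball about $\bar x$ of diameter less than $\delta$. Countably many such balls cover almost all of $U_{\mathcal J}$. Refining the partition of Step 2, we divide $X$, up to a $\nu$-null set, into countably many Borel cells $Z$. Each cell comes with its own $\mathcal J$, $\bar x$, and $U\supset Z$.

Let $L$ be the union of the sets $(Z\times D_j)\cap\mathbb K$ over all cells $Z$ and all $j$ in the corresponding $\mathcal J$. Then $\mu(L)>1-\varepsilon$. On such a set, with $i=i_j$, define

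$$\chi_j(x,a):=e^{(\bar x_i-x_i)W_j}(x,a),\qquad\tau'(x,a):=(Z,j,\chi_j(x,a)).$$

Since $F=F\circ\chi_j$, the map $\tau$ is a function of $\tau'$ on $L$.

The map $(x,a)\mapsto(\chi_j(x,a),x_i)$ is a diffeomorphism from $U\times A_j$ onto an open subset of $\{x_i=\bar x_i\}\times\mathbb R$; its inverse is obtained by flowing back. Hence, under any absolutely continuous p.m. on $Z\times D_j$, the conditional law of $x_i$ given $\tau'$ has a density. In particular, $(\mu(\cdot|L),\tau')$ satisfies (N).

*Step 5: verification of (SE).* The sets $\{x\in Z\}$ are common events for $x$ and $\tau'$. By Remark 2.3(d) we may condition on one of them. We denote the resulting marginal again by $\nu$, and apply Lemma 4.3 to $\tau'$, the partition $L_j=(Z\times D_j)\cap\mathbb K$, and the coordinate $z$. Note that $z$ is a function both of $x$ and of $\tau'$.

A step of $P_j$ from $x$ can be described as follows. First $a\in D_j$ is drawn from a law with a density. Then a point $(x',a')$ with the same value of $\chi_j$ is drawn. By Step 4, the number $t:=x_i'-x_i$ has a conditional density. Moreover, $|t|<\delta$ and $x'=\psi_j(x,a,t)$. These statements hold almost surely at each step of the chain, because every $x^{(m)}$ has law $\nu$.

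For the indices $j_1,\dots,j_r$ of Step 3, we thus have $x^{(r)}=\Psi(x^{(0)},\mathbf a,\mathbf t)$, where $(x^{(0)},\mathbf a,\mathbf t)$ has a density on $\Theta$. The states $x^{(0)}$ and $x^{(r)}$ have the same coordinate $z$. By (4.2), the triple $(z,s(x^{(0)}),s(x^{(r)}))$ has a density.

Let $\varrho(z,s)$ be the density of $\nu$ in these coordinates. As both states have law $\nu$, the triple is concentrated on
$$\{(z,s,s')\mid\varrho(z,s)>0,\ \varrho(z,s')>0\}.$$
On this set $\nu\otimes_z\nu$ is equivalent to Lebesgue measure. Lemma 4.3 now gives (SE). $\square$

**Remark 4.4.** One always has $\operatorname{rank}DF\le d+\operatorname{rank}D_aF$, and equality is a real obstruction as soon as the action affects $F$. Suppose that both ranks are constant near a point, with $\operatorname{rank}DF=d+\operatorname{rank}D_aF>d$. Then every vector in $\ker DF$ has zero $x$-component. By the constant rank theorem, $x$ is a function of $F$ on a small open set $\Omega_0$.

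Let $\mu$ be any absolutely continuous p.m. on $\mathbb K\cap\Omega_0$, and take the cost $1_{\mathbb K\setminus\Omega_0}$. A strategy that preserves this cost and the law of $F$ also preserves the joint law of $(x,F)$. It cannot be deterministic, because under $\mu$ the variable $F$ is not a function of $x$.

## 5. Constrained MCPs.

Consider an MCP with feasible set $\mathbb K$, transition law $Q$, and measurable costs $c_0,\dots,c_n$. Equation (1.1) has a unique solution $\nu$ for each $\varphi\in\Phi$, since its right-hand side is a contraction in total variation. The occupation measure of $\varphi$ is $\mu=\nu\cdot\varphi$. When the $c_i$ are $\mu$-integrable, the discounted costs are

$$V_i(\varphi):=(1-\alpha)E^\varphi_\gamma\sum_{t\ge0}\alpha^tc_i(x_t,a_t)=\int c_i\,d\mu.$$

We suppose that, for some stochastic kernel $R$,

$$Q(\cdot|x,a)=R(\cdot|\tau(x,a)). \tag{5.1}$$

One may think of $\tau(x,a)$ as the state after the decision and before the noise. Every model has this form, since one can take $\tau(x,a):=Q(\cdot|x,a)$.

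**Theorem 5.1.** *Let $\varphi\in\Phi$ have occupation measure $\mu=\nu\cdot\varphi$. Suppose that $\mu$ is $\tau$-admissible and that $c_0,\dots,c_n\in L^1(\mu)$. Then $\varphi$ has a representation (1.2), valid $\nu$-almost everywhere, with the following properties.*

(a) *Every $f_\omega\in\mathbb F$ has discounted state distribution $\nu$, and $V_i(f_\omega)=V_i(\varphi)$ for all $i$.*

(b) *Let $\lambda$ be any p.m. on $[0,1]$. Consider the policy that draws $\omega$ from $\lambda$ once and then uses $f_\omega$, and the policy that draws $\omega$ from $\lambda$ independently in every period. They have the same occupation measure. Its marginal on $X$ is $\nu$, and its costs are $V_i(\varphi)$.*

*Proof.* Apply Theorem 2.4 to the costs $c_i$ and $|c_i|$. By (5.1) and Theorem 2.4(a),

$$\int_XQ(\cdot|x,f_\omega(x))\,\nu(dx)=\int_{\mathbb K}Q(\cdot|x,a)\,d\mu\qquad\forall\,\omega. \tag{5.2}$$

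Thus $\nu$ solves (1.1) for $f_\omega$. By uniqueness, $\nu\cdot f_\omega$ is the occupation measure of $f_\omega$, which gives (a).

The first policy in (b) has occupation measure $\int\nu\cdot f_\omega\,\lambda(d\omega)=\nu\cdot\varphi_\lambda$, where $\varphi_\lambda:=\int\delta_{f_\omega}\lambda(d\omega)$. The second policy is the stationary strategy $\varphi_\lambda$. Integrating (5.2) with respect to $\lambda$ shows that $\nu$ solves (1.1) for $\varphi_\lambda$. The assertion about the costs follows from Fubini's theorem. $\square$

Identity (5.2) does not involve discounting, and it has two further consequences.

First, let $\nu$ be an invariant p.m. for $\varphi$, with $\nu\cdot\varphi$ admissible and the costs integrable. Then $\nu$ is invariant for every $f_\omega$, and the stationary expected costs are unchanged.

Second, consider an arbitrary policy for which the law of $(x_t,a_t)$ is admissible and integrates the costs for every $t$. Applying Theorem 2.4 in each period gives, by induction, a deterministic Markov policy with the same law of $x_t$ and the same expected costs in every period.

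**Corollary 5.2.** *Let $X\subset\mathbb R^d$ be open and connected, and let*

$$x_{t+1}=G(F(x_t,a_t),\xi_t),$$

*where $G$ is measurable and the $\xi_t$ are i.i.d. disturbances. Let $\varphi\in\Phi$ have an absolutely continuous discounted state distribution $\nu$, and let the costs be $\nu\cdot\varphi$-integrable. Then the conclusions of Theorem 5.1 hold in each of the following cases.*

(a) *$A\subset\mathbb R^q$ is open and connected, $F:X\times A\to\mathbb R^\ell$ is real-analytic with $\ell\le d$, and $\varphi(\cdot|x)$ has a density for $\nu$-almost every $x$.*

(b) *$A$ is finite, and each $F(\cdot,a):X\to\mathbb R^\ell$ is real-analytic with rank less than $d$ everywhere.*

*Proof.* (a) If $D_aF$ is not identically zero, it is nonzero almost everywhere. Then (1.3) holds almost everywhere, because $\operatorname{rank}DF\le d$, and Theorem 4.2 applies with $\tau=F$.

If $D_aF\equiv0$, then $Q$ does not depend on $a$, so (5.2) holds for all strategies. In this case apply Theorem 4.2 to a constant map $\tau$ and repeat the proof of Theorem 5.1.

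(b) Write $A=\{1,\dots,m\}$. Replace action $j$ with the interval $(j,j+1)$, extend $F$ and the costs as constants on that interval, and spread the mass $\varphi(\{j\}|x)$ uniformly over it. Assumption 4.1 then holds. Apply Theorems 4.2 and 5.1, and take the integer parts of the resulting strategies. $\square$

The hypothesis on $\nu$ holds for all strategies if $\gamma$ and all the $Q(\cdot|x,a)$ have densities. In that situation case (b) covers every stationary strategy with integrable costs. Consider then any problem whose objective and constraints are functions of $(\nu,V_0,\dots,V_n)$, with no convexity or continuity required. If it has an optimal stationary strategy with integrable costs, it has a deterministic one.

We end with two models in which the state distribution determines the strategy almost everywhere.

**Example 5.3** (condition (N) and analyticity cannot be dropped). Let $C\subset[0,1]$ be a Cantor set of positive Lebesgue measure, and let $X=A=C$ and $\mathbb K=C\times C$. Let $O_1,O_2,\dots$ be a base of relatively clopen subsets of $\mathbb K$. Choose $b_m\in C_c^\infty(\mathbb R^2)$ equal to 1 near $O_m$ and to 0 near $\mathbb K\setminus O_m$. Put $F:=\sum_m\varepsilon_mb_m$, where
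$$0<\varepsilon_{m+1}\le\varepsilon_m/3,\qquad\varepsilon_m\|b_m\|_{C^m}\le2^{-m}.$$
Then $F$ is $C^\infty$, it is injective on $\mathbb K$, and $DF=0$ on $\mathbb K$. In particular, (1.3) holds on $\mathbb K$.

Let $\tau=F$. Let $R(dx'|y)$ have density $e^{yx'}/\zeta(y)$ on $C$, where $\zeta(y)$ is the normalizing constant. Let $\gamma$ and each $\varphi(\cdot|x)$ be normalized Lebesgue measure on $C$. The occupation measure $\mu$ has a density, and (SE) holds because $\mathcal X\subset\mathcal Y$.

If $\sigma$ is the law of $F$ under an occupation measure, then by (1.1) the state distribution determines the function
$$x'\mapsto\int e^{yx'}\zeta(y)^{-1}\sigma(dy)$$
almost everywhere on $C$. This function is entire, so it determines $\sigma$. By the injectivity of $F$, it determines the occupation measure. Thus every strategy with state distribution $\nu$ equals $\varphi$ $\nu$-almost everywhere, and none is a finite randomization. With zero costs, this model satisfies all the hypotheses of [8, Theorem 6.2].

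**Example 5.4** (condition (SE) cannot be dropped). Let $X=\mathbb R^{\mathbb N}$, with coordinates $x^m$, and let $A=[0,1]$ and $\mathbb K=X\times A$. Choose continuous functions $g_m$ on $\mathbb K$ with the following properties:

- $|g_m|\le1$ and $g_1(x,a)=a$;
- $g_m$ depends only on $a,x^1,\dots,x^{m-1}$;
- the integrals of the $g_m$ determine a p.m. on $\mathbb K$.

Such a sequence is obtained by listing a countable determining family of cylinder functions and inserting zero functions where needed. Define

$$\tau(x,a):=\big(x^m+2^{-m}g_m(x,a)\big)_{m\ge1},\qquad x_{t+1}=\tau(x_t,a_t).$$

Let $\gamma$ be the standard Gaussian product measure, and let each $\varphi(\cdot|x)$ be Lebesgue measure.

All coordinates are $\nu$-integrable. By (1.1), $\nu$ determines the law of $y$, and hence the numbers
$$\int g_m\,d\mu=2^m\big(E[y^m]-E[x^m]\big).$$
So $\nu$ again determines the occupation measure.

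Nevertheless (N) holds. Fix $a$ and let $x$ have law $\gamma$. Given the preceding coordinates of $y$, the variable $y^m$ is normal with variance 1 and with mean at most $2^{-m}$ in absolute value. The finite-dimensional likelihood ratios of $y$ with respect to $\gamma$ therefore form a martingale with second moments at most $\exp(\sum_m4^{-m})$. Hence $\tau(\cdot,a)$ carries $\gamma$ to a p.m. absolutely continuous with respect to $\gamma$.

It follows that $\nu\ll\gamma$, and that the law of $(a,y)$ under $\mu$ is absolutely continuous with respect to $da\otimes\gamma$. Thus $a$ has a conditional density given $y$, and so does $x^1=y^1-a/2$.

## 6. Concluding remarks and open problems.

We have shown that two conditions on the pair formed by the state and the post-decision state allow randomization to be removed without changing the state distribution. Both conditions depend only on the null sets of the occupation measure. This is what permits the splitting in section 3 to be repeated indefinitely.

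Several questions remain. First, admissibility is a sufficient condition, and we have not characterized the measures for which the conclusion of Theorem 2.4 holds.

Second, the smooth map in Example 5.3 has zero derivative on the support of $\mu$. We do not know whether Theorem 4.2 holds for $C^\infty$ submersions satisfying (1.3).

Third, for a system $x_{t+1}=F(x_t,a_t,\xi_t)$ with finitely many noise values, one would like to preserve the laws of several maps $F(\cdot,\cdot,\xi)$ at once. The truncation in Lemma 3.1 is specific to differences of two functions and does not extend directly.

Finally, the strategies $f_\omega$ are merely measurable. It would be useful to know when they can be chosen piecewise continuous, and how they can be computed.
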